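# Shields with Near-Minimal Interference for Probabilistic Safety in MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shield for probabilistic safety keeps the probability of reaching a bad state within a threshold, whatever the agent does. Heck et al. showed that such a shield cannot, in general, leave every safe agent alone. We ask how little it can interfere on a given MDP. We measure interference as the worst-case probability of ever overriding a safe agent, where an agent may draw its policy privately at random. For every known finite MDP, feasible threshold and $\delta>0$, we (i) construct a safe shield whose interference is within an additive $\delta$ of the optimum over all history-dependent randomized safe shields, in time polynomial in the input size and $1/\delta$, and (ii) show that $O(\log(1/\delta))$ bits of randomly updated memory suffice. Neither result assumes a horizon or a discount factor. We also (iii) prove that approximating the optimum is EXPTIME-complete when the precision is given in binary.

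## 1 Introduction

Markov decision processes (MDPs) model agents that act in a stochastic environment. When an agent is learned or otherwise untrusted, a *shield* can inspect its proposed actions and replace the dangerous ones [2, 3]. If bad states must be avoided with certainty, the synthesis problem is solved: a polynomial-time computation yields a shield that makes every agent safe and never disturbs a safe one. This paper gives a counterpart for *probabilistic* safety, where bad states may be reached with probability at most $\nu$.

*Safety or permissiveness.* Heck, Macák, Andriushchenko, Češka and Junges [1] proved that the two classical guarantees become incompatible for $0<\nu<1$. A shield observes one run, whereas the safety of an agent depends on all of its runs. They therefore study *saturated* shields, whose sets of allowed policies are maximal under inclusion. For cyclic MDPs, their existence proof uses Zorn's lemma. Saturated shields are also pairwise incomparable, so saturation does not say which one to deploy. This leaves a basic question open: *given an MDP, can we compute a safe shield that interferes as little as possible?*

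*Minimal interference.* We judge a shield by the largest probability with which it ever overrides an agent that was safe on its own. This measure needs no reward function. If it equals $u$, then shielding changes a safe agent's expected score by at most $u$, for every task with scores in $[0,1]$.

*Why synthesis looks hard.* The optimization ranges over functions of unbounded histories. It involves two adversaries that the shield cannot tell apart: an arbitrary agent that tries to violate safety, and a safe agent that tries to get overridden. The usual approach to such two-objective games iterates on Pareto curves and rounds them at each step. Here the relevant behavior can last exponentially many steps, so both the number of iterations and the accumulated rounding error are too large.

*Clocks and profiles.* Two observations remove the dependence on the horizon. First, a shield loses little if it makes decisions only at the ticks of a random clock driven by the risk that the agent takes. Only $O(\delta^{-2})$ ticks matter. Second, between ticks, Pareto curves with a fixed set of edge directions can be propagated *without error*. One linear program therefore handles the whole stretch between two ticks, however long it lasts.

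**Table 1.** Shields for probabilistic safety.

| Shield | Safe | Permissiveness | Construction |
|---|---|---|---|
| Classical [3] | yes | maximal for $\nu=0$ | polynomial |
| Optimistic [1] | no | allows all safe policies | polynomial |
| Pessimistic [1] | yes | weak | polynomial |
| Saturated [1] | yes | maximal under inclusion | existence proof, approached from logs |
| Theorem 1 | yes | interference within $\delta$ of optimal | polynomial in the input and $1/\delta$ |

*Contributions.*

1. We give a fully polynomial additive approximation scheme for the least interfering safe shield on arbitrary finite MDPs (Theorem 1). The approximation affects only interference, so the safety threshold is never exceeded. The size of the shield's memory does not depend on the MDP or the threshold.
2. We prove that approximating the optimal interference with binary precision is EXPTIME-complete (Theorem 2). Thus, unconditionally, it cannot be done in time polynomial in the input size and $\log(1/\delta)$.
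3. We transfer the results to the formalism of [1]. If the agent must be a single policy and the MDP starts in one of many unlikely ways, the optimum is nearly unchanged (Section 7).

All proofs are in Appendix A.

## 2 Preliminaries

*Markov decision processes.* An MDP $\mathcal M=(S,s_0,\mathrm{Act},\mathcal P)$ has finitely many states and actions, and rational transition probabilities given in binary. Every state has an available action. A *run* is a sequence $s_0\alpha_0s_1\alpha_1\cdots$. A *policy* maps each finite path to a distribution over the available actions, called a *choice*. It is *deterministic* if all its choices are Dirac.

*Specifications and costs.* We fix a set $\mathrm{Bad}\subseteq S$ and a rational threshold $\nu$. We take bad states to be absorbing, since a shield has no reason to act after one is reached. Let $V(s)$ be the minimal probability of reaching Bad from $s$. It is computable in polynomial time [4].

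We assume $\nu\ge V(s_0)$. In the case of equality, safe agents almost surely use only actions that preserve $V$ in expectation, and the classical shield never overrides them. So let $\beta=\nu-V(s_0)>0$, and define the *cost*
$$c(s,\alpha)=\frac1\beta\Big(\sum_{s'}\mathcal P(s,\alpha,s')V(s')-V(s)\Big)\ \ge 0 .$$
This is a normalized form of the summand in the incurred risk of [1]. Each state $s$ has an action $\sigma(s)$ of cost zero. Along a run we write $c_t=c(s_t,\alpha_t)$ and $C=\sum_tc_t$.

**Lemma 1.** *However the actions are selected from the past and from private coins, $\Pr(\Diamond\mathrm{Bad})=V(s_0)+\beta\,\mathbb E[C]$.*

Hence $\mathbb E[C]$ is finite, and the threshold is met if and only if $\mathbb E[C]\le1$.

*Agents.* An *agent* $\mathcal A$ is a probability distribution over policies, from which one is drawn privately before the run. This covers programs with a hidden random seed, and policies that react to noise omitted from the shield's model. An agent is *safe* if, without a shield, it reaches Bad with probability at most $\nu$.

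Without a shield, agents, single policies and mixtures of deterministic policies generate the same distributions over runs [5]. To obtain the last form, sample an action for every finite path in advance.

## 3 Shields and Their Interference

### 3.1 The Synthesis Problem

In each step, the agent's policy outputs a choice for the path executed so far, and a *proposal* is sampled from that choice.

**Definition 1 (Shield).** A *shield* selects the action to execute. It may use private coins and all states, choices, proposals and executed actions so far, including the current choice and proposal. It *overrides* when the executed action differs from the proposal.

A shield of [1] outputs a new choice. Coupling that choice with the proposal in any way gives a shield in our sense. Our optimum therefore ranges over all shields of [1].

> **Safety.** A shield $\mathsf S$ is *safe* if, for every agent, the shielded run reaches Bad with probability at most $\nu$.
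>
> **Interference.** $\mathrm{Int}(\mathsf S,\mathcal A)$ is the probability that $\mathsf S$ overrides $\mathcal A$ at least once. We set
> $$\mathrm{Int}(\mathsf S)=\sup_{\mathcal A\text{ safe}}\mathrm{Int}(\mathsf S,\mathcal A),\qquad \mathrm{OPT}=\inf_{\mathsf S\text{ safe}}\mathrm{Int}(\mathsf S).$$

Safety is guarantee (S+) of [1]. Their guarantee (P+) asks that no safe policy be overridden.

**Example 1.** Let $\nu\le\frac12$ and $n\geq2$. The initial state leads uniformly to one of $n$ states. Each offers two actions that end the run: a harmless one, and a risky one that reaches Bad with probability $\nu n/(n-1)$. For $n=2$ and $\nu=\frac12$, this is the counterexample of [1].

A policy that is risky in $n-1$ states is safe. The classical and pessimistic shields override it with probability $1-1/n$. The shield that accepts each risky proposal with probability $1-1/n$ is also safe, and its interference is only $(n-1)/n^2$.

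**Theorem 1.** *Given $\mathcal M$, $\nu\geq V(s_0)$ and $\delta\in(0,1)$, one can compute a safe shield $\mathsf S$ and a number $u$ with*
$$\mathrm{OPT}\le\mathrm{Int}(\mathsf S)\le u\le\mathrm{OPT}+\delta,$$
*in time polynomial in the input size and $1/\delta$. The shield reads only the current state and proposal. It has at most $\lceil6/\delta\rceil^7+1$ memory states, which it initializes and updates at random.*

### 3.2 Shields as Stopping Rules

After the first override, further overrides do not increase interference. A shield thus only has to decide when to take over.

**Definition 2 (Rule).** A *rule* $x$ watches a run. After seeing $s_0\alpha_0\cdots s_t\alpha_t$, and possibly tossing coins, it outputs a *level* $x_t\in[0,x_{t-1}]$, where $x_{-1}=1$.

The associated shield $\mathsf S_x$ is initially *on*. While on, it executes proposal $\alpha_t$ with probability $x_t/x_{t-1}$. Otherwise it switches off and plays $\sigma$ from that step onward.

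Let $x_\infty=\lim_t x_t$. With expectations taken over *unshielded* runs, define for $\lambda\ge0$
$$R(x)=\sup_{\mathcal A}\mathbb E_{\mathcal A}\sum_tx_tc_t,\qquad J(x,\mathcal A)=\mathbb E_{\mathcal A}[1-x_\infty],$$
$$D_\lambda(x)=\sup_{\mathcal A}\big(J(x,\mathcal A)-\lambda\,\mathbb E_{\mathcal A}[C]\big).$$
Both suprema range over all agents, safe or not. Every safe agent satisfies $J(x,\mathcal A)\le\lambda+D_\lambda(x)$.

**Lemma 2.**

*(a) If $R(x)\le1$, then $\mathsf S_x$ is safe and $\mathrm{Int}(\mathsf S_x,\mathcal A)\le J(x,\mathcal A)$ for every agent $\mathcal A$.*

*(b) For every safe shield $\mathsf S$ there are a deterministic rule $x$ and $\lambda\in[0,1]$ with $R(x)\le1$ and $\lambda+D_\lambda(x)\le\mathrm{Int}(\mathsf S)$. Moreover, $J(x,\pi)=\mathrm{Int}(\mathsf S,\pi)$ for every deterministic policy $\pi$.*

Thus OPT is the infimum of $\lambda+D_\lambda(x)$ subject to $R(x)\le1$. The quantities $R$ and $D_\lambda$ describe the two adversaries from the introduction.

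## 4 Clocked Rules

A rule may lower its level at infinitely many steps. We now bound the number of steps at which it has a decision to make. Fix an integer $m\ge2$ and put
$$\varepsilon=1/m,\qquad K=m^2,\qquad L=m^4,\qquad Z=\{0,\varepsilon,2\varepsilon,\dots,1\}.$$

**Definition 3 (Clock).** After seeing $\alpha_t$, draw an integer $n_t\in\{\lfloor mc_t\rfloor,\lceil mc_t\rceil\}$ with mean $mc_t$, using a fresh coin. Write $q(n\mid s_t,\alpha_t)$ for its distribution. Step $t$ is a *tick* if $n_t\ge1$. The *counter* is $k_t=n_0+\dots+n_t$.

**Definition 4 (Clocked Rule).** A rule $\zeta$ with levels $z_t$ is *clocked* if:

- $z_t\in Z$ is a function of the run so far and $n_0,\dots,n_t$;
- the level changes only at ticks;
- $z_t=0$ whenever $k_t\ge K$.

Let $R^*(\zeta)$ and $D^*_\lambda(\zeta)$ be defined like $R$ and $D_\lambda$, but with the suprema over *informed* policies, which also see all earlier clock values.

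**Lemma 3.** *For every deterministic rule $x$ with $R(x)\le1$ and every $\lambda\ge0$, there is a clocked rule $\zeta$ with*
$$R^*(\zeta)\le1\qquad\text{and}\qquad D^*_{\lambda+\varepsilon}(\zeta)\le D_\lambda(x)+2\varepsilon.$$

Intuitively, waiting for the next tick may take very long, but it incurs expected cost at most $\varepsilon$ under every policy.

## 5 Constructing the Shield

Fix $\lambda\ge0$. We track the pair $(\varepsilon R,D_\lambda)$. A step of cost $c$ that moves the level from $z$ to $z'$ contributes the vector
$$g(z,z',c)=(\varepsilon z'c,\ \ z-z'-\lambda c).$$

### 5.1 Profiles

For $v\in\mathbb R^2$ and $p\in[0,1]$, write $v[p]=pv_1+(1-p)v_2$. The *grid* $\{0,1/L,\dots,1\}$ divides $[0,1]$ into $L$ *cells*.

**Definition 5 (Profile).** A *profile* is a concave function $H\colon[0,1]\to[0,\infty)$ that is affine on each closed cell, with slopes in $[-1,1]$. We write $H^i\in\mathbb R^2$ for the vector with $H^i[p]=H(p)$ on the $i$-th cell.

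By concavity, $H^i[p]\ge H(p)$ for all $p$. In particular, both coordinates of $H^i$ are nonnegative. One can think of the $H^i$ as the corners of a Pareto curve.

### 5.2 The Linear Programs

We compute a profile $H_{k,z,s}$ for every counter value $0\le k<K$, positive level $z\in Z$ and state $s$. For level zero we set $H_{k,0,s}=0$ for all $k\ge0$. The levels permitted after clock value $n$ are
$$Z(k,z,n)=\begin{cases}\{z\}&\text{if }n=0,\\ \{z'\in Z: z'\le z\}&\text{if }n\ge1\text{ and }k+n<K,\\ \{0\}&\text{if }k+n\ge K.\end{cases}$$
For given $k,z,s,\alpha$, and $n$ in the support of $q(\cdot\mid s,\alpha)$, put
$$G_n(p)=\min_{z'\in Z(k,z,n)}\Big(g\big(z,z',c(s,\alpha)\big)[p]+\sum_{s'}\mathcal P(s,\alpha,s')\,H_{k+n,z',s'}(p)\Big).$$

**Definition 6 (Program for $(k,z)$).** Choose profiles $(H_{k,z,s})_{s\in S}$ that minimize the sum of all their grid values, subject to
$$H_{k,z,s}(p)\ \ge\ \sum_nq(n\mid s,\alpha)\,G_n(p)\tag{1}$$
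for all states $s$, available actions $\alpha$ and grid points $p$.

We solve these programs for $k=K-1,\dots,0$. Each is a linear program in $|S|(L+1)$ grid values. Indeed, being a profile is a system of linear inequalities, $G_0$ is affine in the unknowns, and $G_n$ for $n\ge1$ is already known. All cycles of the MDP between two ticks are handled by the term $G_0$.

The profiles bound every clocked rule from below, and they can almost be attained.

**Lemma 4.** *All programs are feasible, and each has a unique optimal solution, with values in $[0,1]$. For every clocked rule $\zeta$ and all $p\in[0,1]$,*
$$H_{0,1,s_0}(p)\le\big(\varepsilon R^*(\zeta),D^*_\lambda(\zeta)\big)[p].$$

**Lemma 5.** *Suppose $v[p]\ge H_{0,1,s_0}(p)$ for all $p\in[0,1]$. Then there is a randomized rule $x$ with*
$$\big(\varepsilon R(x),D_\lambda(x)\big)\le v+(\varepsilon^2,\varepsilon^2).$$
*Its memory consists of the counter, the level and a cell index. Its update distributions are computable in polynomial time from $\mathcal M$, $v$ and the profiles.*

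### 5.3 The Algorithm

1. For each $\lambda\in\{0,\varepsilon,\dots,1+\varepsilon\}$, solve the programs. Let $w_\lambda$ be the least $w$ with $(\varepsilon,w)[p]\ge H_{0,1,s_0}(p)$ on the grid.
2. Pick the $\lambda$ that minimizes $U=\lambda+w_\lambda$.
3. Take the rule of Lemma 5 for $v=(\varepsilon,w_\lambda)$, and multiply its levels $x_0,x_1,\dots$ by $1-\varepsilon$.
4. Output the associated shield and $u=U+2\varepsilon$.

With $m=\lceil6/\delta\rceil$, this algorithm proves Theorem 1.

## 6 High Precision Is Intractable

**Theorem 2.** *Given $\mathcal M$, $\nu$ and rationals $\theta_0<\theta_1$ in binary, distinguishing $\mathrm{OPT}\le\theta_0$ from $\mathrm{OPT}\ge\theta_1$ is EXPTIME-complete. In particular, no algorithm approximates $\mathrm{OPT}$ within $\delta$ in time polynomial in the input size and $\log(1/\delta)$.*

We reduce from a problem on MDPs with a final state and integer weights on their state-action pairs. Given $N$, call a run *exact* if it reaches the final state after exactly $N$ steps with total weight zero.

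**Lemma 6.** *For every language in EXPTIME, one can map an input in polynomial time to such an MDP $\mathcal W$, an integer $N\ge1$ and a rational $\gamma\in(0,1)$, all in binary, with the following properties.*

- *If the input is in the language, some deterministic policy makes every run exact.*
- *Otherwise, under every policy the run is inexact with probability at least $\gamma$.*

The reduction turns weights into small risks, arranged so that exact runs are the hardest ones to shield.

## 7 Single Policies and Policy Transformers

The setting of [1] differs from ours in two respects, which we now address.

*Agents without a private seed.* Let $\mathrm{OPT}_{\rm pol}$ be defined like OPT, with the supremum in $\mathrm{Int}(\mathsf S)$ restricted to safe single policies. It can be smaller than OPT, because a single policy reveals its randomization through its choices. A random start removes this advantage.

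**Proposition 1.** *Suppose that only one action is available during each of the first $\ell$ steps, and that every path of length $\ell$ has probability at most $\eta$. Then*
$$\mathrm{OPT}-\eta\le\mathrm{OPT}_{\rm pol}\le\mathrm{OPT}.$$
*Moreover, the EXPTIME-hardness in Theorem 2 also holds for $\mathrm{OPT}_{\rm pol}$.*

On such MDPs, the shield of Theorem 1 is within $\delta+\eta$ of $\mathrm{OPT}_{\rm pol}$.

*Shields without private memory.* A shield of [1] is a deterministic function of the current choice and the *history*, which consists of the path and the earlier shielded choices. It transforms policies into policies. Our shields can be put in this form.

**Proposition 2.** *Let $x$ be a rule with $R(x)\le1$. There is a shield in the sense of [1] that satisfies (S+) and changes the distribution over runs of each policy $\pi$ by at most $J(x,\pi)$ in total variation.*

For the rule behind Theorem 1, this distance is at most $u$ for every safe policy.

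## 8 Related Work

*Probabilistic shields.* The closest work is [1], which supplies the safety notion and the impossibility result that motivates our objective. The shields of Jansen et al. [6] compare actions locally and do not enforce a global threshold. Hamel-De le Court et al. [7, 8] do enforce it, and they preserve optimal safe behavior. Their agents, however, act in an augmented model and distribute the remaining risk budget themselves. Our shield receives no such help. Avni et al. [9] optimize a weighted combination of performance and interference, without a probabilistic safety constraint.

*Permissive controllers.* Dräger et al. [10] minimize penalties for disallowed actions over memoryless multi-strategies, and prove that problem NP-hard. We optimize over shields with arbitrary memory, and count only overrides of safe agents.

*Multi-objective games.* Pareto curves of stochastic games can be approximated by value iteration [11, 12], and two-objective stopping games have been studied for decidability [13]. These results do not give a polynomial bound for indefinite horizons. Storing a promised payoff vector and updating it at random is a known technique [14]. So is approximating payoff sets by polygons with fixed normals [15]. Our contribution is to combine these with the clock, so that only boundedly many steps incur an error.

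*Lower bounds.* Lemma 6 uses the interactive proofs of Goldwasser, Kalai and Rothblum [16]. Encoding a computation in one binary counter follows countdown games [17] and cost problems for MDPs [18].

## 9 Conclusions and Future Work

Although perfect permissiveness is unattainable for probabilistic safety, the least possible interference on a given MDP can be approached in polynomial time. The resulting shield is safe for all agents and has a memory bound that depends only on the precision.

*Future work.* We have not optimized the exponents or implemented the algorithm. We leave open the approximation of $\mathrm{OPT}_{\rm pol}$ on MDPs without a random start, the treatment of several safety constraints at once, and the minimization of the number of overrides.

## A Proofs

### A.1 Shields and Their Interference

**Proof of Lemma 1.** By the definition of cost,
$$\mathbb E[V(s_t)]=V(s_0)+\beta\,\mathbb E\sum_{j<t}c_j.$$
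On runs that reach Bad, $V(s_t)$ is eventually $1$. In general, $V(s_t)$ is at most the conditional probability of $\Diamond\mathrm{Bad}$ given everything up to time $t$. By Lévy's zero-one law, this probability tends to $0$ almost surely on runs that avoid Bad. Hence $\mathbb E[V(s_t)]\to\Pr(\Diamond\mathrm{Bad})$. ∎

**Proof of Lemma 2.** (a) Couple the shielded run with the unshielded one until the shield switches off. Given the unshielded run and the rule's coins, the shield is still on after step $t$ with probability $x_t$. No cost is incurred once it is off. The shielded expected cost is therefore $\mathbb E\sum_tx_tc_t\le1$, and Lemma 1 gives safety. An override requires switching off, which has probability $J(x,\mathcal A)$.

(b) Let $x(s_0\alpha_0\cdots s_t\alpha_t)$ be the probability that $\mathsf S$ executes all of $\alpha_0,\dots,\alpha_t$ when it is shown these states and the Dirac choices on these actions. This defines a deterministic rule.

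Let $\pi$ be deterministic. The probability that the shielded run begins with $\tau\alpha$ and has no override so far is $\Pr_\pi(\tau\alpha)\,x(\tau\alpha)$. Hence $\mathrm{Int}(\mathsf S,\pi)=J(x,\pi)$. Since costs are nonnegative, the shielded expected cost is at least $\mathbb E_\pi\sum_tx_tc_t$.

Every agent has the same unshielded runs as a mixture of deterministic policies. It follows that $R(x)\le1$, and that $J(x,\mathcal A)\le\mathrm{Int}(\mathsf S)$ for all safe $\mathcal A$.

For $r\ge0$, let $f(r)=\sup\{J(x,\mathcal A):\mathbb E_{\mathcal A}[C]\le r\}$. This function is nondecreasing with values in $[0,1]$, and it is concave because agents can be mixed. Let $\lambda$ be a supergradient at $1$. Then $0\le\lambda\le f(1)-f(0)\le1$. The inequality $f(r)\le f(1)+\lambda(r-1)$ gives $\lambda+D_\lambda(x)\le f(1)\le\mathrm{Int}(\mathsf S)$. ∎

### A.2 Clocked Rules

**Proof of Lemma 3.** Put $y_{-1}=1$ and $y_t=(1-\varepsilon)x_t$ for $t\ge0$. At a tick with $k_t<K$, let $z_t$ be $y_t$ rounded down to $Z$. At all other steps, Definition 4 determines $z_t$.

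Fix an informed policy. Its runs are those of an ordinary agent that simulates the clock privately, so the bounds $R(x)$ and $D_\lambda(x)$ apply to it.

*Cost.* Let $I_{j,t}$ indicate that none of the steps $j,\dots,t$ is a tick, with $I_{j,j-1}=1$. The level $z_t$ is at most the value of $y$ at the latest tick, or at time $-1$ if there was none. Thus
$$z_t\le y_t+\sum_{j=0}^t(y_{j-1}-y_j)\,I_{j,t}.$$
Step $t$ is a tick with conditional probability $p_t=\min\{1,mc_t\}$, and $c_t(1-p_t)\le\varepsilon p_t$. Condition on everything up to $\alpha_j$, which determines $y_{j-1}-y_j$. Under this conditioning,
$$\mathbb E\sum_{t\ge j}c_tI_{j,t}=\mathbb E\sum_{t\ge j}c_t(1-p_t)I_{j,t-1}\le\varepsilon\,\mathbb E\sum_{t\ge j}p_tI_{j,t-1}\le\varepsilon,$$
because the last expectation is the probability of a tick at or after step $j$. The differences $y_{j-1}-y_j$ are nonnegative and sum to at most $1$. Hence
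$$\mathbb E\sum_tz_tc_t\le(1-\varepsilon)R(x)+\varepsilon\le1.$$

*Interference.* We have $z_\infty\ge x_\infty-2\varepsilon$ unless the counter reaches $K$. By Markov's inequality, that happens with probability at most $m\mathbb E[C]/K=\varepsilon\mathbb E[C]$. Therefore
$$\mathbb E[1-z_\infty]-(\lambda+\varepsilon)\mathbb E[C]\le\mathbb E[1-x_\infty]-\lambda\mathbb E[C]+2\varepsilon\le D_\lambda(x)+2\varepsilon.\qquad∎$$

### A.3 Constructing the Shield

**Proof of Lemma 4.** Consider clocked rules started with counter $k$, level $z$ and state $s$. For such a rule $\zeta$, define
$$v(\zeta)=\Big(\varepsilon\sup\mathbb E\sum_tz_tc_t,\ \ \sup\mathbb E[z-z_\infty-\lambda C]\Big),$$
with both suprema over informed policies.

*The vector $v(\zeta)$ lies in $[0,1]^2$.* The second coordinate is at most $1$, and the policy $\sigma$ shows that it is nonnegative. For the first, call step $t$ *open* if $k_{t-1}+\lfloor mc_t\rfloor<K$, where $k_{-1}=k$. Only open steps can have $z_t>0$, and openness is determined before $n_t$ is drawn. After an open step the counter is at most $K$. Thus
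$$m\,\mathbb E\sum_tz_tc_t\le\mathbb E\sum_{t\text{ open}}n_t\le K=m^2.$$

Consequently $F_{k,z,s}(p)=\inf_\zeta v(\zeta)[p]$ is concave and $1$-Lipschitz, with values in $[0,1]$. It vanishes for $z=0$.

*The functions $F$ satisfy (1).* Fix $\zeta$ and a first action $\alpha$. Let $z'_n$ be the level chosen on clock value $n$, and let $\zeta_{n,s'}$ be the rule that remains after successor $s'$. An informed policy can play $\alpha$ and then respond almost optimally to each $\zeta_{n,s'}$. Applying this to each coordinate separately gives
$$v(\zeta)\ge\sum_nq(n\mid s,\alpha)\Big(g\big(z,z'_n,c(s,\alpha)\big)+\sum_{s'}\mathcal P(s,\alpha,s')\,v(\zeta_{n,s'})\Big).$$
Evaluate at $p$, bound each $v(\zeta_{n,s'})[p]$ below by $F_{k+n,z'_n,s'}(p)$, and take the infimum over $\zeta$. This yields (1) with $F$ in place of $H$ throughout.

*Comparison.* We show $H\le F$ on the grid by downward induction on $k$. If this holds for larger counters, then the grid values of $(F_{k,z,s})_s$ are feasible for the program for $(k,z)$. Its objective is nonnegative, so it has an optimal solution.

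The feasible set is closed under pointwise minimum of grid values. This operation preserves nonnegativity, discrete concavity and the slope bounds, and the right side of (1) is monotone in the unknowns. An optimal solution is therefore the least feasible one. In particular, it is unique and at most $F$ on the grid.

Since $F$ is concave and $H$ is affine on cells, $H\le F$ holds on all of $[0,1]$. ∎

**Proof of Lemma 5.** We use the following instance of the minimax theorem for matrix games.

> (∗) If $A\subset\mathbb R^2$ is finite and $v[p]\ge\min_{a\in A}a[p]$ for all $p\in[0,1]$, then some convex combination of $A$ is at most $v$ in both coordinates.

Such a combination can be found by linear programming.

In state $s$ with memory $(k,z,i)$, call $H^i_{k,z,s}$ the *promise*. By (∗), we can draw the initial index so that the expected promise is at most $v$.

*One step.* Let $z>0$, fix an action $\alpha$, and write $c=c(s,\alpha)$ and $q(n)=q(n\mid s,\alpha)$. Let $A_n$ be the set of vectors
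$$g(z,z',c)+\sum_{s'}\mathcal P(s,\alpha,s')\,H^{i'}_{k+n,z',s'},\qquad z'\in Z(k,z,n),\quad 1\le i'\le L.$$
All profiles have the same cells. For a given $p$, the index of a cell containing $p$ is therefore minimizing for all successors at once. Hence $\min_{a\in A_n}a[p]=G_n(p)$ on $[0,1]$.

Let $\bar G_n$ be the linear interpolation of $G_n$ from the grid. For $n=0$ there is only one permitted level, so $G_0=\bar G_0$. This is why steps without a tick cause no error.

Let $n\ge1$. If $z'>0$, then $n<K$, so $mc\le K$ and $\varepsilon z'c\le1$. Thus the concave function $G_n$ has all its slopes in $[\lambda c-2,\lambda c+2]$. A concave function whose slopes vary by at most $4$ exceeds its chord over a cell by at most $1/L$. So $G_n\le\bar G_n+1/L$.

Constraint (1) extends from the grid to the inequality $H_{k,z,s}\ge\sum_nq(n)\bar G_n$ on $[0,1]$. Hence, for all $p$,
$$H^i_{k,z,s}[p]+\frac{1-q(0)}L\ \ge\ \sum_nq(n)\min_{a\in A_n}a[p].$$
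Apply (∗) to the set $\{\sum_nq(n)a_n:a_n\in A_n\}$. This set has polynomial size, since $n$ takes at most two values. We obtain a distribution over triples $(n,z',i')$, in which $n$ has distribution $q$, such that
$$\mathbb E\big[g(z,z',c)+H^{i'}_{k+n,z',s'}\big]\le H^i_{k,z,s}+\frac{\Pr(n\ge1)}L\,(1,1).\tag{2}$$
Here $s'$ is drawn independently from $\mathcal P(s,\alpha,\cdot)$. The rule samples this triple, outputs $z'$ and stores $(k+n,z',i')$. Once the level is zero, it stays zero. The promise is then zero, and each later step contributes $(0,-\lambda c)\le0$.

*Summing up.* At most $K$ ticks begin at a positive level, and promises are nonnegative. Summing (2) under any agent gives, for every $T$,
$$\mathbb E\Big(\varepsilon\sum_{t\le T}x_tc_t,\ \ 1-x_T-\lambda\sum_{t\le T}c_t\Big)\le v+\frac KL(1,1).$$
Let $T\to\infty$ by monotone convergence, using $\mathbb E[C]<\infty$. Since $K/L=\varepsilon^2$, the claim follows. ∎

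**Proof of Theorem 1.** *Comparison with the optimum.* Lemmas 3 and 4, applied to the rule with all levels zero, give $H_{0,1,s_0}(1)\le\varepsilon$. Hence every $w_\lambda$ is well defined. Its defining inequality extends from the grid to $[0,1]$, so Lemma 5 applies in step 3.

Let $\mathsf S'$ be any safe shield, and take $x'$ and $\lambda'$ from Lemma 2(b). The algorithm tries some $\lambda''\in[\lambda'+\varepsilon,\lambda'+2\varepsilon]$. Since $D^*_\lambda$ is nonincreasing in $\lambda$, Lemmas 3 and 4 give $w_{\lambda''}\le D_{\lambda'}(x')+2\varepsilon$. So $U\le\mathrm{Int}(\mathsf S')+4\varepsilon$, and therefore $U\le\mathrm{OPT}+4\varepsilon$.

*The output.* The rule of Lemma 5 has $R\le1+\varepsilon$ and $D_\lambda\le w_\lambda+\varepsilon^2$. Scaling by $1-\varepsilon$ gives $R\le1$ and raises $D_\lambda$ by at most $\varepsilon$. By Lemma 2(a), the output shield is safe and
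$$\mathrm{Int}(\mathsf S)\le U+2\varepsilon=u\le\mathrm{OPT}+6\varepsilon\le\mathrm{OPT}+\delta.$$

*Memory.* The scaling is implemented by starting in the off state with probability $\varepsilon$. There are $K\cdot m\cdot L=m^7$ further memory states.

*Running time.* For each of the $m+2$ values of $\lambda$, we solve $m^3$ linear programs of polynomial dimension. It remains to bound the bit length of their solutions.

All programs have the same constraint matrix, and earlier solutions enter only the right-hand sides. Each optimum is a vertex. By Cramer's rule, each program multiplies a common denominator of all values computed so far by an integer whose length is polynomial in the input size and $m$. The values lie in $[0,1]$, so all of them have polynomial length. Lemma 5 then yields the update tables in polynomial time. ∎

### A.4 High Precision Is Intractable

**Proof of Lemma 6.** We use the following result of [16]. *Every language in P has a public-coin interactive proof, with perfect completeness and soundness error at most $1/2$, whose verifier runs in polynomial time and logarithmic space.* As usual for space-bounded verifiers, coins and messages are read once. By padding, every language in EXPTIME has such a proof with a verifier that uses polynomial space and exponential time.

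Fix an input, and put the verifier's control state and head positions into a program location. We get a program with polynomially many locations and polynomially many Boolean registers $b_0,\dots,b_{\ell-1}$, initially zero. It halts within $T$ instructions, where $T$ has polynomially many bits. An instruction does one of the following:

- it tosses a coin;
- it reads a prover bit;
- it reads a register, overwrites it, and branches on the value read;
- it accepts or rejects.

The MDP $\mathcal W$ stores the location, and its accumulated weight is meant to equal $\sum_ib_i2^i$. Coins become random transitions and prover bits become actions, both of weight zero.

To access register $i$, the policy *declares* its value $b$, in a step of weight zero. With probability $1-1/(2T)$, a second step adds $(b'-b)2^i$, where $b'$ is the bit to be written, and the program continues. With probability $1/(2T)$, an *audit* starts instead. It subtracts $e_j2^j$ for $j=0,\dots,\ell-1$. The policy chooses each $e_j\in\{0,1\}$, except that $e_i=b$ is forced.

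Acceptance starts the same subtraction with no forced bit. After the subtraction, the policy may wait in a zero-weight loop before it moves to the final state. Rejection leads to a non-final sink. Put $N=2T+\ell+2$.

For an input in the language, follow the honest prover and declare truthfully. When the subtraction starts, subtract the true register contents, and then wait for the right number of steps. Every run is exact.

For an input outside the language, it suffices to consider deterministic policies. Consider the run in which no audit occurs, as a function of the verifier's coins. Up to the first false declaration, it is an execution against a fixed prover. So with probability at least $1/2$, it contains a false declaration or a rejection within $T$ instructions.

The audit coins are independent of the verifier's coins. With conditional probability at least $1/2$, no audit precedes the first such event. A rejection makes the run inexact. So does an audit of the first false declaration, by uniqueness of binary representations. Thus $\gamma=1/(8T)$ works. ∎

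**Proof of Theorem 2.** Membership follows from Theorem 1 with $\delta=\min\{1,\theta_1-\theta_0\}/2$. The last claim of the theorem follows from hardness and the time hierarchy theorem. For hardness, take $\mathcal W,N,\gamma$ from Lemma 6.

*Construction.* Let the integer $w\ge1$ bound the absolute values of the weights, and add $w$ to each weight. The new weights $d$ lie in $[0,2w]$, and exact runs have total weight $Nw$. Let $\kappa=2(N+1)w+1$.

Since $\kappa$ is odd, $d(\kappa-d)/2$ is a nonnegative integer. Every power of two is a sum of at most two squares. From the binary expansion we therefore get nonnegative integers $u_1,\dots,u_h$ with
$$2\sum_iu_i^2=d(\kappa-d).$$
Pad with zeros, so that $h$ is the same for all actions. Replace each action of weight $d$ by a chain of $r=2h+1$ steps with the positive integer *sizes*
$$\kappa+u_1,\ \ \kappa-u_1,\ \ \dots,\ \ \kappa+u_h,\ \ \kappa-u_h,\ \ \kappa-d.$$
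The successor in $\mathcal W$ is drawn at the end of the chain. The final state gets one *last step*, of size $\kappa/2$, into a harmless sink. Define
$$X=Nr\kappa-Nw+\frac\kappa2,\qquad Y=X+\frac\kappa2,\qquad\Phi=\frac{X^2}2+\frac{\kappa^2}8,\qquad B=\frac\Phi Y,$$
$$\xi=\frac\gamma{4Y^2},\qquad\rho=\frac{B\xi}{8XY},\qquad\nu=\rho B.$$

In $\mathcal M$, a step of size $a$ leads to Bad with probability $\rho a$, and otherwise proceeds as described. We have $\rho a<1$, since $B\le X\le Y$ and $a<2\kappa\le4X$. Every non-bad state also has a *quit* action, of size zero, into the harmless sink.

Thus $V=0$ outside Bad, and a step of size $a$ has cost $a/B$. An agent is safe if and only if its expected total size is at most $B$. Set
$$\theta_0=\frac B{(1+\xi)Y}\ <\ \theta_1=\frac BY\Big(1-\frac\xi4\Big).$$
The construction takes polynomial time.

*An identity.* Along a path with sizes $a_0,\dots,a_t$, put
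$$X_t=\sum_{j\le t}a_j,\qquad E_t=\sum_{j\le t}a_j(a_j-\kappa),$$
with $X_{-1}=0$. By the choice of sizes, $E_t\ge0$ inside a chain, $E_t=0$ at the end of each chain, and $E_t=-\kappa^2/4$ after the last step. From $2\sum_{j\le t} a_jX_j=X_t^2+\sum_{j\le t}a_j^2$ we get
$$\sum_{j\le t}a_j(Y-X_j)=\frac{X^2-(X_t-X)^2-E_t}2.\tag{3}$$

Suppose the last step follows $n$ chains of total weight $\Delta$. Then
$$X_t-X=(n-N)r\kappa-(\Delta-Nw)$$
is an integer. It is negative if $n<N$, because $\kappa>Nw$. It is positive if $n>N$, because
$$\Delta\le2wn\le2w(N+1)(n-N)<(n-N)\kappa.$$
So it vanishes precisely for exact runs.

Consequently, (3) equals $\Phi$ on a completed exact run. On every other finite path it is at most $\Phi-\frac12$, where we use $\kappa^2/8\ge\frac12$ for paths without the last step.

*Inputs outside the language.* Write $(\cdot)_+$ for the positive part. The sum $\sum_ta_t(1-X_t/Y)_+$ equals $1/Y$ times (3), evaluated on the part of the run with $X_t\le Y$. Quitting or reaching Bad cannot help to complete an exact run. Under every agent, the sum therefore has expectation at most $B-\gamma/(2Y)$.

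Consider the rule
$$x_t=\Big(1-\frac{X_t}{(1+\xi)Y}\Big)_+.$$
It exceeds $(1-X_t/Y)_+$ by at most $\xi$, and only on steps whose sizes sum to at most $2Y$. Since $2\xi Y=\gamma/(2Y)$, we get $\mathbb E\sum_ta_tx_t\le B$. That is, $R(x)\le1$.

A safe agent has
$$J(x,\mathcal A)\le\frac{\mathbb E\sum_ta_t}{(1+\xi)Y}\le\theta_0.$$
By Lemma 2(a), $\mathrm{OPT}\le\theta_0$.

*Inputs in the language.* Let $\pi$ follow the policy of Lemma 6 and never quit. Write $\bar{\mathbb E}$ for the expectation over its runs, up to the last step, when the transitions to Bad are switched off. All these runs are exact and have total size $X$. The true probability of each prefix is between $1-\rho X$ and $1$ times its probability under $\bar{\mathbb E}$.

Put $\Gamma=XY-\Phi$ and $\mu=B/\Gamma$. Since $X\ge\kappa/2$, we have $\Phi\le\Gamma$, and so $\mu X\le1$. On an exact run, (3) gives
$$\sum_ta_t(X-X_{t-1})=\sum_ta_tX_t=\Gamma.$$
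Let $\mathcal A$ draw a uniform number in $[0,1]$. It follows $\pi$ at step $t$ if this number is at most $\mu(X-X_{t-1})$, and quits otherwise. Its expected total size is at most $\mu\Gamma=B$, so $\mathcal A$ is safe.

Let $x$ be any deterministic rule with $R(x)\le1$. Applying this bound to $\pi$ gives
$$\bar{\mathbb E}\sum_ta_tx_t\le B+\rho X^2.$$
Using $1-x_\infty=\sum_t(x_{t-1}-x_t)$ and summation by parts,
$$\begin{aligned}J(x,\mathcal A)&\ge\mu\,\bar{\mathbb E}\sum_t(X-X_{t-1})(x_{t-1}-x_t)-\rho X\\&=\mu\Big(X-\bar{\mathbb E}\sum_ta_tx_t\Big)-\rho X\\&\ge\mu(X-B)-2\rho X.\end{aligned}$$
Since $X-B=\Gamma/Y$, the last expression equals $B/Y-2\rho X=\theta_1$. By Lemma 2(b), $\mathrm{OPT}\ge\theta_1$. ∎

### A.5 Single Policies and Policy Transformers

**Proof of Proposition 1.** Clearly $\mathrm{OPT}_{\rm pol}\le\mathrm{OPT}$. Let $\mathsf S$ be a safe shield with interference at most $I$ on every safe policy, and let $x$ be its rule from Lemma 2(b). By Lemma 2(a), it suffices to show $J(x,\mathcal A)\le I+\eta$ for every safe agent $\mathcal A$.

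The pair $(\mathbb E_{\mathcal A}[C],J(x,\mathcal A))$ is an average of the corresponding pairs of deterministic policies. As these form a bounded subset of $\mathbb R^2$, it is a convex combination of finitely many of them.

For each path of length $\ell$, choose separate mixing weights on these finitely many policies. Both $\mathbb E[C]$ and $J$ are linear in the weights. Maximize $J$ subject to $\mathbb E[C]\le1$. The optimum is at least $J(x,\mathcal A)$.

There is one normalization constraint per path and one further constraint. At an optimal vertex, at most one path therefore has fractional weights. Play $\sigma$ after that path instead. The result is a safe deterministic policy $\pi$ with
$$J(x,\mathcal A)-\eta\le J(x,\pi)=\mathrm{Int}(\mathsf S,\pi)\le I.$$

For hardness, prefix the MDP of Theorem 2 with $\ell$ fair coin tosses, using $O(\ell)$ new states. This leaves OPT unchanged. A shield for the old MDP can ignore the tosses, which then act as a seed of the agent. A shield for the new MDP can be used in the old one by simulating the tosses. Finally, choose $\ell$ with $2^{-\ell}<\theta_1-\theta_0$ and replace $\theta_1$ by $\theta_1-2^{-\ell}$. ∎

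**Proof of Proposition 2.** Averaging over the rule's coins preserves $R$ and $J$, so assume that $x$ is deterministic. For a path $\tau$ ending in $s$, let $x(\tau)$ be the current level. Put $a(\alpha)=x(\tau\alpha)/x(\tau)$, with $0/0=0$.

Given a choice $d$, form $\hat d$ by moving the mass of all actions with $a(\alpha)=0$ to $\sigma(s)$. Feed $\hat d$ to $\mathsf S_x$, and let $y$ be the conditional probability that $\mathsf S_x$ is on, given the executed path. The executed action has distribution $d'$, where
$$d'(\alpha)=y\,a(\alpha)\,\hat d(\alpha)\quad\text{for }\alpha\ne\sigma(s),$$
and the remaining mass is on $\sigma(s)$. After $\alpha$ is executed, $y$ becomes $y\,a(\alpha)\hat d(\alpha)/d'(\alpha)$.

If $y>0$, then $\hat d$ can be recovered from $d'$, $y$ and $a$. If $y=0$, it stays zero. So $y$ is determined by the path and the earlier shielded choices. The map $d\mapsto d'$ is therefore a shield in the sense of [1], defined arbitrarily on histories that cannot occur.

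The transformed policy has the runs of a policy shielded by $\mathsf S_x$, so it is safe. It gives each finite path $\tau$ probability at least $x(\tau)\Pr_\pi(\tau)$, because $\hat d(\alpha)\ge d(\alpha)$ whenever $a(\alpha)>0$. The total variation distance on paths of length $t+1$ is thus at most $\mathbb E_\pi[1-x_t]$. Letting $t\to\infty$ proves the claim. ∎
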